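# Hierarchical Quasi-Clustering Methods with Near-Optimal Fit

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how closely an efficiently computable quasi-dendrogram can represent an asymmetric network. We give a deterministic polynomial-time algorithm that fits a quasi-ultrametric to any network with total error at most 25 times the optimum, regardless of the number of nodes and resolutions. For the number of altered dissimilarities we obtain the factor 4, and for the $\ell_p$ error a randomized factor $O(\log^{1+1/p}n)$ on $n$ nodes. The first result rests on a new agglomerative method, veto linkage, and on a dimension-free stability property of the strong triangle inequality: the $\ell_1$ distance from a network to the quasi-ultrametrics is at most 24 times the distance to its own $(\min,\max)$ square.

## 1. Introduction

Given an asymmetric network, a hierarchical quasi-clustering method outputs at every resolution a partition of the nodes together with a partial order on its blocks. Carlsson et al. (2014) introduced these quasi-dendrograms, identified them with quasi-ultrametrics, and proved that directed single linkage (DSL) is the only method satisfying two natural axioms. They also pointed to its chaining effect and proposed the study of density aware alternatives. The effect is severe, since one wrong input dissimilarity can change a quarter of the output. This raises the question of whether some tractable method represents every network almost as well as the best quasi-dendrogram does.

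For symmetric data this is the numerical taxonomy problem. The best ultrametric in $\ell_\infty$ can be found exactly (Farach et al., 1995), and Ailon & Charikar (2011) gave polylogarithmic approximations in $\ell_p$. A constant factor for the total error was first obtained by Cohen-Addad et al. (2021) and was lowered to about 25.78 by An et al. (2025). Constant factors are also known for the number of disagreements (Cohen-Addad et al., 2022; Charikar & Gao, 2024).

For asymmetric data, the case of two dissimilarity values is transitivity editing, which is NP-hard (Weller et al., 2012). Irmai et al. (2025) approximate its weighted maximization version. We know of no earlier approximation guarantee for fitting general quasi-ultrametrics with finite $p$. Two obstacles stand in the way of the symmetric techniques. Region growing fails because directed flow-cut gaps are polynomial (Chuzhoy & Khanna, 2009; see also Mémoli et al., 2018). Moreover, the constant-factor algorithms for the total error keep resolutions consistent by tracking the cores of growing clusters, whereas a quasi-dendrogram may have only singleton blocks until its last resolution.

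This paper develops a method that does not refer to clusters. We start from a directed form of complete linkage, in which a dissimilar pair can veto any step that would relate it, and we let vetoes wear out (Section 3.2). The error at each resolution is then bounded by the failure of transitivity at that resolution alone, so nothing accumulates along the hierarchy. This yields stability of the strong triangle inequality in $\ell_1$, and separate arguments give versions in $\ell_0$ and $\ell_p$ (Section 3.3). A linear program converts these statements into approximation algorithms (Section 3.4). Section 4 gives applications.

Proofs not given in the main text are in the supplementary material.

## 2. Preliminaries

A network is a pair $(X,A)$, where $X$ is a set of $n\ge2$ nodes and $A:X\times X\to\mathbb R_+$ vanishes exactly on the diagonal. No symmetry is assumed. A *quasi-ultrametric* is such a function $u$ with $u(i,j)\le\max(u(i,l),u(l,j))$ for all $i,j,l$. The dioid product is
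$$(A\otimes B)(i,j)=\min_l\max\big(A(i,l),B(l,j)\big),$$
and $A^{(q)}$ denotes the $q$th power. Always $A^{(2)}\le A$, with equality exactly for quasi-ultrametrics. The output of DSL is $A^{(n-1)}$.

Norms are entrywise over ordered pairs of distinct nodes, and $\|\cdot\|_0$ counts nonzero entries. We write $\mathrm{OPT}_p(A)$ for the minimum of $\|u-A\|_p$ over quasi-ultrametrics $u$. In algorithmic statements the input is rational.

For a relation $G\subseteq X\times X$ and a node or set of nodes $S$, we denote by $G(S)$ and $G^{-1}(S)$ the out-neighbors and in-neighbors of $S$. We write $\overline G$ for the complement of $G$ and $G^q$ for its $q$-fold composition. A *preorder*, or quasi-equivalence, is a reflexive and transitive relation. Its *classes* are the maximal sets of mutually related nodes. Given $0<\delta_1<\dots<\delta_m$, nested preorders $R_1\subseteq\dots\subseteq R_m=X\times X$ form a quasi-dendrogram with quasi-ultrametric
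$$u(i,j)=\min\{\delta_k:(i,j)\in R_k\},\qquad i\ne j.\tag{1}$$
If $\delta_1<\dots<\delta_m$ are the positive values of $A$, the *threshold relations* of $A$ are $G_k=\{A\le\delta_k\}$. Note that $G_k^2=\{A^{(2)}\le\delta_k\}$.

## 3. Quasi-clustering methods with near-optimal fit

### 3.1. Fit of admissible methods

Carlsson et al. (2014) call a method admissible if it satisfies two axioms. The Directed Axiom of Value requires it to fix every two-node network. The Directed Axiom of Transformation requires every dissimilarity-reducing map between inputs to be dissimilarity-reducing between outputs. Their Theorem 2 states that DSL is the only admissible method.

DSL settles the case $p=\infty$, just as single linkage does for symmetric data. Let $\epsilon=\|A-A^{(n-1)}\|_\infty$. A quasi-ultrametric with error $\eta$ is at most $A^{(n-1)}+\eta$, so $\eta\ge\epsilon/2$. Adding $\epsilon/2$ to the off-diagonal entries of $A^{(n-1)}$ attains this bound.

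For finite $p$ the situation is different. Split $X$ into two halves, with dissimilarity 1 inside each half and 2 across, and lower one directed dissimilarity across to 1. Then $\mathrm{OPT}_p\le1$, while DSL errs by 1 on $n^2/4-1$ pairs. A method with a finite approximation factor fixes quasi-ultrametrics and hence satisfies the first axiom. To improve on DSL it must therefore give up the second.

### 3.2. Veto linkage

Inserting a pair $(i,j)$ into a preorder $R$ produces the preorder $R\cup\big(R^{-1}(i)\times R(j)\big)$. DSL performs this insertion whenever $(i,j)$ lies in the current threshold relation. Complete linkage would refuse it if a single pair of the rectangle lay outside that relation. We interpolate between the two by a token process.

**Definition 1.** A *history* $\sigma$ is a finite sequence of ordered pairs of distinct nodes. For $S\subseteq X$, start with the state $f=2$ on $S$ and $f=-1$ outside $S$, and read $\sigma$ in order. On reading $(v,w)$, if $f(v)>0$ and $f(w)<0$, decrease $f(v)$ by one and increase $f(w)$ by one. Denote the final state by $f_S$ and put
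$$\Lambda_\sigma(S)=\{v:f_S(v)>0\}.$$
The set $\Lambda^*_\sigma(S)$ is defined in the same way, with each pair $(v,w)$ of $\sigma$ replaced by $(w,v)$.

Thus each node of $S$ owns two tokens, each other node can absorb one, and $\Lambda_\sigma(S)$ consists of the nodes with a token left. Vetoes are obtained by running this process first on the rows and then on the columns of $\overline G$.

**Definition 2.** For a reflexive relation $G$ and a history $\sigma$, let
$$F_\sigma(G)=\{(l,t):t\in\Lambda^*_\sigma(X\setminus G(l))\},$$
$$V_\sigma(G)=\{(s,t):s\in\Lambda_\sigma(F_\sigma(G)^{-1}(t))\}.$$
The pairs in $V_\sigma(G)\subseteq\overline G$ are the *vetoes*.

*Veto linkage* takes nested reflexive relations $G_1\subseteq\dots\subseteq G_m$. It starts with $R$ equal to the diagonal and $\sigma$ empty, and performs the following round for $k=1,\dots,m$.

1. While there is $(i,j)\notin R$ such that $R^{-1}(i)\times R(j)$ is disjoint from $V_\sigma(G_k)$, add this rectangle to $R$ and append its new pairs to $\sigma$.
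2. Output $R_k=R$.

All choices may be made according to a fixed order of the nodes. The vetoes are recomputed after each insertion. One recomputation, including the search for $(i,j)$, takes $O(n^3)$ operations, and there are at most $n^2$ insertions.

**Theorem 1.** *Veto linkage outputs preorders $R_1\subseteq\dots\subseteq R_m$ such that, for every $k$,*
$$|G_k\setminus R_k|\le20\,|G_k^2\setminus G_k|,\qquad |R_k\setminus G_k^2|\le3\,|G_k^2\setminus G_k|.$$

Although $R_k$ must contain everything accepted in earlier rounds, the bounds do not involve those rounds. In particular, $R_k=G_k$ whenever $G_k$ is transitive.

Building preorders by successive insertions is a heuristic used by Irmai et al. (2025), and Cohen-Addad et al. (2021) also process resolutions upward. The new ingredient here is the veto rule.

### 3.3. Stability of the strong triangle inequality

The equation $B^{(2)}=B$ characterizes quasi-ultrametrics. The next theorem shows that its approximate solutions are close to exact ones.

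**Theorem 2.** *For every network $(X,B)$ and each of the following statements, a quasi-ultrametric $u$ satisfying it can be computed in polynomial time.*

*(a) With $\Delta=\|B-B^{(2)}\|_1$,*
$$\|(u-B)_+\|_1\le20\Delta,\qquad\|(B^{(2)}-u)_+\|_1\le3\Delta.$$
*Hence $\|u-B\|_1\le24\,\|B-B^{(2)}\|_1$.*

*(b) At most $\|B-B^{(2)}\|_0$ pairs $e$ satisfy $u(e)\ne B(e)=B^{(2)}(e)$. Hence $\|u-B\|_0\le2\,\|B-B^{(2)}\|_0$.*

*(c) For $1\le p<\infty$ and an absolute constant $C$,*
$$\big(\mathbb E\|u-B\|_p^p\big)^{1/p}\le C(\log n)^{1+1/p}\,\|B-B^{(5)}\|_p.$$

*The algorithms for (a) and (b) are deterministic, and the one for (c) is randomized.*

For symmetric data, Chatterjee & Sloman (2021), Yim & Gilbert (2023) and Yim (2026) bound the fitting error by violations summed or averaged over all triples. In part (a), each pair contributes only its largest violation, the dependence is linear, and symmetry is not needed.

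**Remark 1 (Invariance).** The method in (a) is veto linkage applied to the threshold relations of $B$. It fixes quasi-ultrametrics and commutes with strictly increasing changes of scale. It may depend on the order chosen for the nodes.

**Remark 2 (Large $p$).** No dimension-free bound holds uniformly in $p$. Let $B(i,j)=1+\log_2|i-j|$ for distinct $i,j\in\{1,\dots,n\}$. Then $\|B-B^{(5)}\|_\infty\le\log_25$, whereas $\mathrm{OPT}_\infty(B)=\frac12\log_2(n-1)$. For $p\ge\log_2n$ the $\ell_p$ and $\ell_\infty$ norms agree within a factor 4, so (c) has the optimal order in that range.

### 3.4. Algorithms

A few wrong entries can make $A-A^{(2)}$ large, so we do not apply Theorem 2 to the input itself. We first solve the directed version of the relaxation of Ailon & Charikar (2011).

Let $\delta_1<\dots<\delta_m$ be the positive values of $A$. For each ordered pair $e$ of distinct nodes introduce variables
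$$1=x_0(e)\ge x_1(e)\ge\dots\ge x_m(e)=0,$$
subject to $x_k(i,j)\le x_k(i,l)+x_k(l,j)$ for distinct $i,j,l$. Let $\mathrm{LP}_p$ be the minimum of
$$\sum_e\sum_{k=1}^m\big(x_{k-1}(e)-x_k(e)\big)\,|\delta_k-A(e)|^p,$$
with the convention $0^0=0$. From an optimal solution define, for $r\in(0,1]$, the network
$$Q_r(e)=\min\{\delta_k:x_k(e)<r\}.$$

**Proposition 1.** *We have $\mathrm{LP}_0\le\mathrm{OPT}_0(A)$, $\mathrm{LP}_1\le\mathrm{OPT}_1(A)$, and $\mathrm{LP}_p\le(2\,\mathrm{OPT}_p(A))^p$ for $p>1$. Moreover,*
$$\int_0^1\sum_e|Q_r(e)-A(e)|^p\,dr=\mathrm{LP}_p,\tag{2}$$
*and $Q_{qr}\le Q_r^{(q)}\le Q_r$ for every positive integer $q\le1/r$.*

There are polynomially many distinct networks $Q_r$. Our algorithms apply the relevant part of Theorem 2 to each of them and return the output closest to $A$. This gives the main result.

**Theorem 3.** *For every network $(X,A)$ and each of the following guarantees, a quasi-ultrametric $u$ satisfying it can be computed in polynomial time.*

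*(a) $\|u-A\|_1\le25\,\mathrm{OPT}_1(A)$, deterministically.*

*(b) $\|u-A\|_0\le4\,\mathrm{OPT}_0(A)$, deterministically.*

*(c) $\mathbb E\|u-A\|_p\le O(\log^{1+1/p}n)\,\mathrm{OPT}_p(A)$, for any fixed $1<p<\infty$.*

Exact optimization in (a) and (b) is NP-hard, since both problems contain transitivity editing.

## 4. Applications

*Corrupted hierarchies.* Suppose that $A$ is obtained from an unknown quasi-ultrametric $v$ by arbitrary changes. By the triangle inequality, the output of Theorem 3(a) satisfies $\|u-v\|_1\le26\|A-v\|_1$. Likewise, if $c$ entries were changed, the output of Theorem 3(b) differs from $v$ in at most $5c$ entries. These bounds exclude the chaining effect of Section 3.1.

*Conflicting layers.* The observations at different resolutions need not be nested. This is the directed version of hierarchical correlation clustering.

**Proposition 2.** *Given arbitrary reflexive relations $E_1,\dots,E_m$ and weights $c_k\ge0$, one can compute in polynomial time nested preorders $R_1\subseteq\dots\subseteq R_m$ that minimize $\sum_kc_k|R_k\triangle E_k|$ within a factor 25.*

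*Symmetric networks.* If $A$ is symmetric and $u$ is a quasi-ultrametric, then $\max(u(i,j),u(j,i))$ is an ultrametric with at most twice the total error. Theorem 3(a) therefore contains the constant-factor theorem of Cohen-Addad et al. (2021) for ultrametrics, with factor 50.

## 5. Conclusion

The only admissible quasi-clustering method can miss the optimal total error by a factor of order $n^2$. We showed that, once the Directed Axiom of Transformation is dropped, constant factors are attainable in polynomial time for both the total error and the number of disagreements. The main tool was veto linkage, which controls the error at all resolutions simultaneously. For $1<p<\infty$ our factor is polylogarithmic, and whether it can be made constant remains open.

## A. Supplementary Material

### A.1. Proof of Theorem 1

For a history $\sigma$, let $R$ consist of the diagonal and the pairs of $\sigma$. We omit the subscript $\sigma$ when it is clear.

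**Lemma 1.** *The following hold for $\Lambda$, and for $\Lambda^*$ with $R$ reversed.*

*(i) If $S\subseteq S'$, then $f_S\le f_{S'}$ and $\sum_v(f_{S'}(v)-f_S(v))=3|S'\setminus S|$. In particular $\Lambda(S)\subseteq\Lambda(S')$.*

*(ii) $\Lambda(S)\subseteq S$, and $\Lambda(S)$ can only shrink when $\sigma$ is extended.*

*(iii) $f_S\ge0$ on $R(\Lambda(S))$.*

*Proof.* Let $f\le f'$ be the two states before reading $(v,w)$. If a token moves in both or in neither, the inequality persists. If it moves only in $f$, then $f'(v)>0$, so $f'(w)\ge0$, which is at least the new $f(w)$. If it moves only in $f'$, then $f(w)<0$, so $f(v)\le0$, which is at most the new $f'(v)$. Moves preserve the sum of the state, and (i) follows.

Part (ii) holds because a nonpositive value never becomes positive. For (iii), if $v\in\Lambda(S)$ and $(v,w)$ occurs in $\sigma$, then $v$ had a token when this pair was read. Thus $f(w)\ge0$ from then on. ∎

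By Lemma 1, $F_\sigma(G)$ and $V_\sigma(G)$ can only shrink when $G$ grows or $\sigma$ is extended. Call $\sigma$ *compatible* with $G$ if no pair of $\sigma$ lies in $V_\tau(G)$, where $\tau$ is the part of $\sigma$ preceding that pair. By the monotonicity just noted, the history at the end of round $k$ is compatible with $G_k$.

Call $(S,T)$ *separated* if $G\cap(S\times T)=\emptyset$. Since $G$ is reflexive, such sets are disjoint. The next lemma bounds the token traffic between them over the entire history.

**Lemma 2.** *Let $\sigma$ be compatible with $G$, let $(S,T)$ be separated, and let $b=|X\setminus(S\cup T)|$. Then*
$$|S\setminus\Lambda(S)|\le b,\qquad|T\setminus\Lambda^*(T)|\le b.\tag{3}$$
*Moreover, for all $S'\supseteq S$ and $T'\supseteq T$,*
$$|R(\Lambda(S'))\cap T|\le b+3|S'\setminus S|,\tag{4}$$
$$|R^{-1}(\Lambda^*(T'))\cap S|\le b+3|T'\setminus T|.\tag{5}$$

*Proof.* We first show that, for every history $\tau$,
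$$\Lambda_\tau(S)\times\Lambda^*_\tau(T)\subseteq V_\tau(G).\tag{6}$$
Let $t\in\Lambda_\tau^*(T)$. For each $l\in S$ we have $T\subseteq X\setminus G(l)$, so $(l,t)\in F_\tau(G)$ by Lemma 1(i). Thus $S\subseteq F_\tau(G)^{-1}(t)$, and a second use of Lemma 1(i) gives (6).

Put $D_S=S\setminus\Lambda(S)$ and $D_T=T\setminus\Lambda^*(T)$. Suppose that, in the process started from $S$, a token moves from $s$ to a node $t\in T$. Let $\tau$ be the history preceding this occurrence of $(s,t)$. Then $s\in\Lambda_\tau(S)$, so compatibility and (6) give $t\notin\Lambda_\tau^*(T)$. Hence $t\in D_T$.

All tokens of this process are therefore absorbed in $D_T$ or outside $S\cup T$, at most one per node. Each node of $D_S$ has spent two tokens. The same reasoning applies to the reversed process started from $T$, and so
$$2|D_S|\le b+|D_T|,\qquad2|D_T|\le b+|D_S|.$$
These inequalities imply (3).

Now let $t\in R(\Lambda(S'))\cap T$. By Lemma 1(iii), $f_{S'}(t)\ge0$. Either $f_S(t)=0$, in which case $t\in D_T$ as just shown, or $f_{S'}(t)-f_S(t)\ge1$. By Lemma 1(i), the latter holds for at most $3|S'\setminus S|$ nodes. This proves (4), and (5) is symmetric. ∎

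We now prove the theorem. Fix $k$, let $G=G_k$ and $d=|G^2\setminus G|$, and take $\sigma$ and $R=R_k$ at the end of round $k$. Write $V=V_\sigma(G)$. Compatibility and monotonicity give $R\cap V=\emptyset$. Define relations $F^-\subseteq F\subseteq F^+$ by
$$F^-=F_\sigma(G^2),\qquad F=F_\sigma(G),\qquad F^+(l)=R^{-1}(F(l)).$$

*Rows.* For each $l$, the sets $S=G(l)$ and $T=X\setminus G^2(l)$ are separated, with $b=|G^2(l)\setminus G(l)|$. Apply (3), and apply (5) with $T'=X\setminus G(l)$. Summing over $l$ gives
$$|\overline{G^2}\setminus F^-|\le d,\qquad|F^+\cap G|\le4d.\tag{7}$$
Consequently $|\overline G\setminus F^-|\le2d$. Since $F\subseteq\overline G$, we obtain
$$|F\setminus F^-|\le2d,\qquad|F^+\setminus F^-|\le6d.\tag{8}$$

*Columns.* For each $j$ put
$$S_j=(F^-)^{-1}(j),\qquad T_j=X\setminus F^{-1}(j),\qquad S_j'=(F^+)^{-1}(j).$$
The pair $(S_j,T_j)$ is separated. Indeed, let $l\in S_j$ and $(l,l')\in G$. Then $X\setminus G^2(l)\subseteq X\setminus G(l')$, so $j\in\Lambda^*(X\setminus G(l'))$ and $l'\notin T_j$. By (8), the numbers $b_j=|X\setminus(S_j\cup T_j)|$ sum to at most $2d$, and the numbers $|S_j'\setminus S_j|$ sum to at most $6d$.

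*Pairs of $R\setminus G^2$.* By (7), at most $d$ of these lie outside $F^-$. Any other such pair $(s,j)$ has $s\in S_j$. It also has $s\notin\Lambda(S_j)$, since otherwise $(s,j)\in V$. By (3) there are at most $\sum_jb_j\le2d$ of these pairs. Hence $|R\setminus G^2|\le3d$.

*Pairs of $G\setminus R$.* Let $(i,j)$ be such a pair. Since the round has ended, there is a veto $(s,t)$ with $(s,i)\in R$ and $(j,t)\in R$. From $(j,t)\in R$ we get $F^{-1}(t)\subseteq S_j'$, so $s\in\Lambda(S_j')$. From $(i,j)\in G$ we get $i\in T_j$. Thus $i\in R(\Lambda(S_j'))\cap T_j$, and (4) yields
$$|G\setminus R|\le\sum_j\big(b_j+3|S_j'\setminus S_j|\big)\le2d+18d.\qquad∎$$

### A.2. Proof of Theorem 2(a) and (b)

Let $G_1,\dots,G_m$ be the threshold relations of $B$, at the values $\delta_1<\dots<\delta_m$.

**(a)** Run veto linkage. Since $G_m=X\times X$, Theorem 1 gives $R_m=X\times X$, so (1) defines $u$. Multiply each of the counts $|G_k\setminus R_k|$, $|R_k\setminus G_k^2|$ and $|G_k^2\setminus G_k|$ by $\delta_{k+1}-\delta_k$ and sum over $k<m$. The results are $\|(u-B)_+\|_1$, $\|(B^{(2)}-u)_+\|_1$ and $\Delta$, respectively. The claim follows from Theorem 1.

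**(b)** We proceed downward, as Charikar & Gao (2024) do in the symmetric case, and count triples in the manner of Ailon et al. (2008).

**Lemma 3.** *Given a preorder $P$ and a reflexive relation $G$, one can compute in polynomial time a preorder $R\subseteq P\cap G^2$ with*
$$|(P\setminus R)\cap G|\le|(P\setminus R)\cap(G^2\setminus G)|.$$

*Proof.* Start with $R=P$. The *out-cut* of a node $l$ removes $O\times(X\setminus O)$ from $R$, where $O=(R\cap G^2)(l)$. Its *in-cut* removes $(X\setminus I)\times I$, where $I=(R\cap G^2)^{-1}(l)$. Each cut leaves a preorder.

Suppose the out-cut of $l$ removes a pair $(i,j)\in R\cap G$. Then $(l,j)\in R$ by transitivity, so $(l,j)\notin G^2$. Therefore $(l,i)\in R\cap(G^2\setminus G)$, and the in-cut of $j$ removes $(l,i)$. This correspondence is injective, and the symmetric one applies to pairs of $G$ removed by in-cuts. Summed over the $2n$ cuts, the number of removed pairs of $G$ is thus at most the number of removed pairs of $G^2\setminus G$.

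If $R\not\subseteq G^2$, some cut is nonempty. Hence some nonempty cut removes no more pairs of $G$ than of $G^2\setminus G$. Apply it and repeat. ∎

Set $R_m=X\times X$, and obtain $R_k$ from $P=R_{k+1}$ and $G=G_k$ by Lemma 3. The quasi-ultrametric (1) satisfies $u\ge B^{(2)}$. If $u(e)\ne B(e)=B^{(2)}(e)$, then $u(e)>B(e)$, so $e$ was removed at a step $k$ with $e\in G_k$. By Lemma 3, the number of such pairs is at most the number of pairs removed while in $G_k^2\setminus G_k$. Each of the latter has $B^{(2)}<B$ and is removed only once. ∎

### A.3. Proof of Theorem 2(c)

In this subsection matrices have entries in $\mathbb R\cup\{-\infty\}$, and all diagonal entries, including those of $B$, are taken to be $-\infty$. For a bounded closed interval $I$, let $d_I(M,M')$ be the $\ell_p$ distance after every entry has been *clamped*, that is, replaced by the nearest point of $I$.

For a preorder $Z$, call $M$ *$Z$-invariant* if $M(s,t)\le M(i,j)$ whenever $(s,i),(j,t)\in Z$. Such a matrix equals $-\infty$ on $Z$. A *graded family* consists of matrices $M_1,\dots,M_5$ with $M_{q+q'}\le M_q\otimes M_{q'}$ whenever $q+q'\le5$. In particular $M_1\ge\dots\ge M_5$.

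The first lemma makes a graded family invariant. Its sorting operator is familiar from monotonicity testing (Dodis et al., 1999).

**Lemma 4.** *For each preorder $Z$ there is a random map $\mathcal T$ on matrices, computable in polynomial time, with these properties.*

*(i) $\mathcal TM$ is $Z$-invariant, and $\mathcal TM=M$ if $M$ is $Z$-invariant.*

*(ii) If $M\le M'\otimes M''$, then $\mathcal TM\le\mathcal TM'\otimes\mathcal TM''$.*

*(iii) $\mathbb E\,d_I(\mathcal TM,\mathcal TM')^p\le d_I(M,M')^p$ for every $I$.*

*Proof.* Call $(v,w)\in Z$ strict if $(w,v)\notin Z$. Its *comparator* acts on a vector by placing the larger of the two coordinates at $v$ and the smaller at $w$. Let $\Phi$ consist of $n^2$ passes through all these comparators in a fixed order. Each effective exchange reduces the number of inversions relative to a linear extension of the strict pairs. Hence every output of $\Phi$ is nonincreasing along strict pairs.

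Let $\Phi^*(y)=-\Phi(-y)$. Obtain $M^\sharp$ by applying $\Phi$ to each row of $M$ and then $\Phi^*$ to each column. Choose a uniform representative in each class of $Z$, independently, and let $\rho(i)$ represent the class of $i$. Set $\mathcal TM=-\infty$ on $Z$, and $\mathcal TM(i,j)=M^\sharp(\rho(i),\rho(j))$ elsewhere.

Both $\Phi$ and $\Phi^*$ preserve coordinatewise order. Hence $\mathcal T$ is monotone, and the column step retains the inequalities created by the row step. This gives invariance. An invariant matrix is already sorted and is constant on products of classes, which completes (i).

Comparators commute with clamping and, by convexity of $|\cdot|^p$, do not increase $\ell_p$ distances. For $(i,j)\notin Z$, the pair $(\rho(i),\rho(j))$ is uniform on the product of the two classes. This proves (iii).

For (ii), fix $\theta$ and let $G,G',G''$ be the relations on which $M,M',M''$ are at most $\theta$. The map $\Phi$ acts on sublevel sets by a monotone set map $\varphi$, and $\Phi^*$ acts by $\varphi^*(U)=X\setminus\varphi(X\setminus U)$. Thus $\varphi(U)$ can meet $\varphi^*(W)$ only if $U$ meets $W$, and
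$$M^\sharp(i,j)\le\theta\iff i\in\varphi^*\big(\{l:j\in\varphi(G(l))\}\big).$$
Suppose $(M')^\sharp(i,j)\le\theta$ and $(M'')^\sharp(j,t)\le\theta$. If $j\in\varphi(G'(l))$, the second inequality provides $v\in G'(l)$ with $t\in\varphi(G''(v))\subseteq\varphi(G(l))$. Therefore
$$\{l:j\in\varphi(G'(l))\}\subseteq\{l:t\in\varphi(G(l))\},$$
and the first inequality gives $M^\sharp(i,t)\le\theta$. We conclude that $M^\sharp\le(M')^\sharp\otimes(M'')^\sharp$.

This proves $\mathcal TM(i,t)\le\max(\mathcal TM'(i,j),\mathcal TM''(j,t))$ when neither $(i,j)$ nor $(j,t)$ lies in $Z$. If $(i,j)\in Z$, then $\mathcal TM(i,t)\le\mathcal TM(j,t)\le\mathcal TM''(j,t)$, by invariance and because $M\le M''$. The case $(j,t)\in Z$ is symmetric. ∎

The second lemma rounds a single resolution. It is an error-tolerant form of the doubling argument behind Gromov's (1987) tree approximation.

**Lemma 5.** *Let $P$ be a preorder, $(M_q)$ a $P$-invariant graded family, $h=\lceil\log_2n\rceil$, and $\theta_0<\dots<\theta_h$. One can compute in polynomial time a preorder $Z$ with $P\subseteq Z\subseteq\{M_2\le\theta_h\}$ and*
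$$|\{M_1\le\theta_0\}\setminus Z|\le\sum_{g=1}^h|K_g|,\qquad K_g=\{M_4\le\theta_{g-1}\}\cap\{M_1>\theta_g\}.$$

*Proof.* Start with $H=\{M_1\le\theta_0\}$. We delete pairs while maintaining $P\subseteq H$ and $P\circ H\circ P=H$. After stage $g$ we will have $H^{2^g}\subseteq\{M_2\le\theta_g\}$, which holds initially for $g=0$.

In stage $g\ge1$ put $L=2^g$. Throughout the stage, $H^L\subseteq\{M_4\le\theta_{g-1}\}$. Call $(s,t)\in H^L$ *bad* if $M_2(s,t)>\theta_g$, and write $[s]$ for the $P$-class of $s$.

If $(s,t)$ is bad and $(s',t')\in H^L$ satisfies $(s,s'),(t',t)\in P$, then $(s',t')$ is bad by invariance. While bad pairs exist, we can therefore choose one that is *innermost*, meaning that all such $(s',t')$ lie in $[s]\times[t]$. Let
$$U=\{v\notin[s]:(s,v)\in H,\ (v,t)\in H^{L-1}\},$$
$$W=\{w\notin[t]:(s,w)\in H^{L-1},\ (w,t)\in H\}.$$
If $|U|\le|W|$, delete $[s]\times U$ from $H$. Otherwise delete $W\times[t]$. By symmetry we treat the first case.

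We check the invariants. No $v\in U$ has $(s,v)\in P$, by the innermost choice, so no pair of $P$ is deleted. Next suppose that $(i,j)\in H$ and $(s,i),(j,v)\in P$ with $v\in U$. Then $(i,t)\in H^L$, so $i\in[s]$. Also $j\notin[s]$ and $(j,t)\in H^{L-1}$, so $j\in U$. Thus $(i,j)$ is deleted too, and $P\circ H\circ P=H$ persists.

Any chain of at most $L$ links from $[s]$ to $t$ leaves $[s]$ through $[s]\times U$. So after the deletion $(s,t)\notin H^L$. For $w\in W$ the pair $(w,t)$ remains in $H$, because $w\in[s]$ would have put the bad pair $(s,t)$ in $H$. Consequently all pairs of $[s]\times W$ leave $H^{L-1}$, and they never return.

These pairs belong to $K_g$, since
$$\theta_g<M_2(s,t)\le\max\big(M_1(s,w),\theta_0\big).$$
They are at least as numerous as the deleted pairs. Stage $g$ therefore deletes at most $|K_g|$ pairs. Finally, $Z=H^{2^h}$ is transitive because $2^h\ge n$. ∎

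*Construction.* Put $D=\|B-B^{(5)}\|_p$ and $\omega=\|B-B^{(5)}\|_\infty$. If $\omega=0$, return $B$. Otherwise use the scales $\lambda=2^k\omega/n^2$ for $0\le k\le\kappa$, where $\kappa$ is the least integer with $2^\kappa>hn^2$. Then $h\le\kappa=O(\log n)$.

A *cell* is a pair $(\lambda,a)$ with $a\in\lambda\mathbb Z$, and its *window* is $I=[a-\lambda,a+2\lambda]$. Cells of the largest scale are *roots*. The *parent* of any other cell is the cell $(2\lambda,a')$ with $a'\in\{a-3\lambda,a-4\lambda\}$. Every proper ancestor $(\lambda',a')$ then satisfies
$$a'+\lambda'\le a-\lambda.\tag{9}$$
For each off-diagonal pair $e$ and each scale $\lambda$, we use the cell with the largest $a$ such that $a+2\lambda\le B(e)$, together with its ancestors. This gives polynomially many cells.

A root receives the diagonal as $P$ and the family $M_q=B^{(q)}$. Each cell applies Lemma 5 with $\theta_g=a+g\lambda/h$ and obtains a preorder $Z_{\lambda,a}$. It passes to its children this preorder and the family $(\mathcal TM_q)$, where $\mathcal T$ is a fresh sample of the map in Lemma 4 for $Z_{\lambda,a}$.

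For each off-diagonal $e$, let $u(e)$ be the maximum of the smallest off-diagonal entry of $B$ and of all numbers $a-\lambda$ with $e\notin Z_{\lambda,a}$. Since each $Z_{\lambda,a}$ is transitive, $u$ is a quasi-ultrametric once its diagonal is set to zero.

*Errors of one cell.* An *error* of $(\lambda,a)$ is a pair outside $Z_{\lambda,a}$ with $B\le a-\lambda$, or a pair inside it with $B\ge a+2\lambda$. Let $N_{\lambda,a}$ be their number. Roots have no errors, because $\lambda/h>\omega$ there.

Let $(M_q)$ be the family received by the cell. An error of the first kind either has $M_1>a$ or is counted in Lemma 5. An error of the second kind has $M_5\le a+\lambda$. If the clamped values of $M_1$ and $M_5$ at a pair differ by $y$, that pair lies in at most $\lfloor hy/\lambda\rfloor\le(hy/\lambda)^p$ of the sets $K_g$. Hence
$$\lambda^pN_{\lambda,a}\le d_I(B,M_1)^p+h^pd_I(M_1,M_5)^p+d_I(B,M_5)^p.\tag{10}$$

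Put $D_I=d_I(B,B^{(5)})$. By Lemma 4(iii), $\mathbb E\,d_I(M_1',M_5')^p\le D_I^p$ for every family $(M'_q)$ on the way from the root to the cell. Consider a proper ancestor $(\lambda',a')$ with received family $(M_q')$, preorder $Z$ and map $\mathcal T$. The matrix
$$Y(s,t)=\min\{M_1'(i,j):(s,i),(j,t)\in Z\}$$
is $Z$-invariant and satisfies $Y\le M_1'$. Since $Z\subseteq\{M_2'\le a'+\lambda'\}$, we also have $M_5'\le\max(Y,a'+\lambda')$. By (9), $d_I(M_1',Y)\le d_I(M_1',M_5')$. As $\mathcal TY=Y$, Lemma 4(iii) and Minkowski's inequality give
$$\big(\mathbb E\,d_I(\mathcal TM_1',M_1')^p\big)^{1/p}\le2D_I.$$
There are at most $\kappa$ proper ancestors, so $(\mathbb E\,d_I(B,M_1)^p)^{1/p}\le2\kappa D_I$. Substituting in (10) yields $\mathbb E\,\lambda^pN_{\lambda,a}\le3(2\kappa+1)^pD_I^p$.

The windows of one scale split into three families with disjoint interiors, so their values $D_I^p$ sum to at most $3D^p$. Therefore
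$$\mathbb E\sum_{(\lambda,a)}\lambda^pN_{\lambda,a}\le9(\kappa+1)(2\kappa+1)^pD^p.\tag{11}$$

*Errors of $u$.* Suppose $u(e)>B(e)$, with $u(e)=a-\lambda$ attained at $(\lambda,a)$. Then $e$ lies outside the preorders of this cell and of all its ancestors. Among these cells, let $(\lambda',a')$ have the largest scale subject to $B(e)\le a'-\lambda'$. The pair $e$ is an error there, so this cell has a parent $(2\lambda',a'')$, and $B(e)>a''-2\lambda'$. Since $a-a''\le4(\lambda+2\lambda+\dots+\lambda')<8\lambda'$, we get $u(e)-B(e)<10\lambda'$.

Suppose instead that $B(e)-u(e)\ge4\omega/n^2$. Take the largest scale with $4\lambda\le B(e)-u(e)$, and the cell $(\lambda,a)$ chosen for $e$ at that scale. Then $a-\lambda>B(e)-4\lambda\ge u(e)$, so $e\in Z_{\lambda,a}$ and $e$ is an error. The cell is thus not a root, and $B(e)-u(e)<8\lambda$.

The remaining pairs contribute at most $n^2(4\omega/n^2)^p\le(4D)^p$. Hence
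$$\|u-B\|_p^p\le(4D)^p+10^p\sum_{(\lambda,a)}\lambda^pN_{\lambda,a},$$
and (11) completes the proof. ∎

### A.4. Proof of Proposition 1

Let $v$ be a quasi-ultrametric and $\psi$ a nondecreasing map into $\{\delta_1,\dots,\delta_m\}$. The indicators $x_k(e)=\mathbf 1[\psi(v(e))>\delta_k]$ for $k\ge1$ are feasible, with objective value $\sum_e|\psi(v(e))-A(e)|^p$.

Rounding to the nearest $\delta_k$ at most doubles each error and preserves zero errors. This proves the bounds for $p=0$ and $p>1$. For $p=1$, clamp to $[\delta_1,\delta_m]$ and round each gap $[\delta_k,\delta_{k+1}]$ at a uniformly random threshold. Since $|\cdot-A(e)|$ is linear on each gap, the expected error does not increase.

We have $Q_r(e)=\delta_k$ exactly when $x_k(e)<r\le x_{k-1}(e)$, which gives (2). Finally, the endpoints of a chain of at most $q$ links, each with $x_k<r$, satisfy $x_k<qr$. This gives $Q_{qr}\le Q_r^{(q)}$. ∎

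### A.5. Proof of Theorem 3

It suffices to bound the mean error for $B=Q_r$ with $r$ random. In (a) and (b) take $r$ uniform on $(0,1/2]$, so that $Q_{2r}\le B^{(2)}\le B$.

**(a)** Entrywise,
$$|u-A|\le(u-B)_++(B^{(2)}-u)_++(Q_r-A)_++(A-Q_{2r})_+.$$
By (2), the last two terms have expected total at most $2\,\mathrm{LP}_1$. By Theorem 2(a), the first two have total at most $23\|Q_r-Q_{2r}\|_1$. For each entry,
$$\mathbb E(Q_r-Q_{2r})=\int_0^{1/2}(Q_y-A)\,dy+\int_{1/2}^1(A-Q_y)\,dy\le\int_0^1|Q_y-A|\,dy.$$
Hence $\mathbb E\|u-A\|_1\le25\,\mathrm{LP}_1$.

**(b)** Call $e$ unstable if $Q_r(e)>A(e)$ or $Q_{2r}(e)<A(e)$. By (2), the expected number of unstable pairs is at most $2\,\mathrm{LP}_0$. Every other pair has $A(e)=B(e)=B^{(2)}(e)$. By Theorem 2(b), the number of these other pairs on which $u$ errs is at most $\|B-B^{(2)}\|_0$, which is at most the number of unstable pairs. Hence $\mathbb E\|u-A\|_0\le4\,\mathrm{LP}_0$.

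**(c)** Averaging over $r\in(0,1/5]$ in (2) gives an $r$ with
$$\|Q_r-A\|_p^p+\|Q_{5r}-A\|_p^p\le6\,\mathrm{LP}_p.$$
For this $r$, both $\|B-A\|_p$ and $\|B-B^{(5)}\|_p\le\|Q_r-Q_{5r}\|_p$ are $O(\mathrm{OPT}_p(A))$, and Theorem 2(c) applies. If the objective coefficients are irrational, replacing them by rationals within a factor 2 changes only the constant. ∎

### A.6. Proof of Proposition 2

Over all $x_1\ge\dots\ge x_m$ with values in $[0,1]$, zero diagonal and the directed triangle inequality, minimize $\sum_kc_kL_k$, where
$$L_k=\sum_{e\in E_k}x_k(e)+\sum_{e\notin E_k}(1-x_k(e)).$$
This is a relaxation of the problem. For $r$ uniform on $(0,1/2]$, run veto linkage on $G_k=\{x_k<r\}$.

Since $G_k^2\subseteq\{x_k<2r\}$, a pair with $x_k(e)=y$ lies outside $G_k$ with probability at most $2y$. It lies in $G_k^2$ with probability at most $1-y$, and in $G_k^2\setminus G_k$ with probability at most $\min(y,1-y)$. By Theorem 1,
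$$|R_k\triangle E_k|\le|E_k\setminus G_k|+|G_k^2\setminus E_k|+23\,|G_k^2\setminus G_k|,$$
and the right side has expectation at most $25L_k$. Trying the polynomially many distinct thresholds $r$ makes the algorithm deterministic. ∎
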